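# A LOCAL TEST FOR GLOBAL CONVEX CONJUGACY AND FENCHEL DUALITY ON COMPACT MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a smooth function on a compact connected submanifold of $R^n$, and assume that it is locally convex at every point in the sense of Bertsekas. This is automatic when the manifold lies on a sphere. We show that its local conjugates all agree with the ordinary conjugate, so that no linear perturbation has a nonglobal local minimum, if and only if a pointwise third order condition holds. In that case a local invariant gives the exact number of linear couplings for which Fenchel duality has no gap under any linear perturbation. Together with a theorem of Wiesendorf, the method also shows that compact connected embedded Dupin submanifolds are taut, with no assumption on multiplicities.

## INTRODUCTION

Much of the value of conjugacy in optimization lies in its power to turn local information into global conclusions. Let $f$ be a function on a manifold $M=\{x\mid h(x)=0\}$ in $R^n$, and call

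$$f_y(x)=f(x)-y'x$$

a *tilt* of $f$. Bertsekas (1978) showed that each nondegenerate local minimum of a tilt generates a local conjugate. This function is convex, returns $f$ near the minimum, and enters a local form of Fenchel's theorem. One vector $y$ may carry several local conjugates, and they need not agree with the ordinary conjugate

$$\phi(y)=\sup_{x\in M}\{y'x-f(x)\}.$$

Bertsekas singled out the case in which there is only one, but gave no general means of recognizing it. The later theories of tilt stability and variational convexity (Poliquin and Rockafellar, 1998; Rockafellar, 2023) also have local conclusions.

In this case local methods solve a nonconvex problem globally. Such behavior is usually established one problem at a time, by proving two properties: every point satisfying the second order necessary conditions is a local minimum, and every local minimum is global (Ge and others, 2015; Sun, Qu and Wright, 2015). The first is known as the strict saddle property. For $f=0$ the second is essentially the two-piece property of geometry (Banchoff, 1970; Kuiper, 1970). Closely related are the theorems of hidden convexity. The general one of Chandrasekaran and others (2025) assumes a continuous selection of global optimizers, which is again a global hypothesis.

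We give a local test. Suppose that $M$ is compact and connected, that the data are smooth, and that $f$ is $h$-locally convex at every point. We prove the following.

1) The strict saddle property for all tilts is equivalent to the absence of nonglobal local minima for all tilts. Both are equivalent to the vanishing of one third derivative wherever the reduced Hessian is positive semidefinite with a one-dimensional kernel (Proposition 2).

2) Suppose this test is met, and let $r$ be the least nullity of a singular positive semidefinite reduced Hessian. Then global Fenchel duality holds for all tilts and all convex couplings of rank at most $r$. It fails for some tilt and some coupling of rank $r+1$ (Proposition 3). If $r\ge2$ the test is vacuous, so second derivatives alone give these conclusions.

3) If the same third derivative vanishes at all stationary points of nullity one, every tilt is a Morse-Bott function (Proposition 4).

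The last result answers a question in geometry that goes back to Cecil and Ryan (1985): every compact connected embedded Dupin submanifold is taut (Proposition 5). To our knowledge this was known only under further hypotheses. Thorbergsson (1983) and Pinkall (1986) assume constant multiplicities, and the theorem of Wiesendorf (2014), which we use, assumes the Morse-Bott property.

Our main argument extends Hadamard's covering proof that an ovaloid is convex. The observation that a Dupin condition makes the focal set small is classical (Cecil and Ryan, 1978). The difficulty is that the exceptional tilts may have codimension two, so that the branches of the conjugate could be permuted around them. We exclude this by using the coordinates of Minty (1962) in generic planes, together with the theorem of turning tangents (Hopf, 1935).

Smooth means $C^\infty$, a prime marks a transpose, and the dimension of a set is its Hausdorff dimension. We use Sard's theorem in the following form: if a smooth map has rank at most $k$ on a set, then the image of that set has dimension at most $k$ (Federer, 1969, 3.4.3). In particular, a smooth function is constant on any connected set of its stationary points. Also, if $E\subset R^n$ has dimension less than $n-k$, then almost every translate of a given $k$-plane misses $E$, as one sees by projecting along the plane.

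## 2. LOCAL AND GLOBAL CONJUGATE FUNCTIONS

Our first assumption is:

**A1)** $M$ is a compact connected embedded smooth submanifold of $R^n$, of positive dimension and without boundary, and $f$ is smooth.

Let
$$N=\{(x,y)\in M\times R^n\mid x\text{ is a stationary point of }f_y\text{ on }M\}.$$
For $p=(x,y)\in N$ let $H(p)$ be the Hessian of $f_y$ on $M$ at $x$, regarded as a symmetric operator on the tangent space $T_xM$. If $M$ is given near $x$ by $h=0$ with independent gradients, then $y=\nabla f(x)+\nabla h(x)\lambda$ for a unique $\lambda$. In that case $H(p)$ is the restriction to $T_xM$ of the Hessian of the Lagrangian $L=f_y+\lambda'h$.

The *index* and *nullity* of $p$ are the numbers of negative and zero eigenvalues of $H(p)$. We call $p$ *degenerate* if its nullity is positive. Thus the points of index zero are those satisfying the second order necessary conditions.

For fixed $x$ the vectors $y$ with $(x,y)\in N$ form an affine space, on which $H$ is affine. The set $N$ is a smooth $n$-dimensional manifold, with

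$$T_pN=\{(\xi,\eta)\in T_xM\times R^n\mid H(p)\xi\text{ is the tangential part of }\eta\}.\tag{1}$$

The projection $\pi(x,y)=y$ is proper on $N$, and the kernel of its derivative is $\ker H(p)\times\{0\}$. The function $\psi(x,y)=y'x-f(x)$ satisfies

$$d\psi=x'dy\quad\text{on }N.\tag{2}$$

Near a point where $H$ is positive definite, $\psi\circ\pi^{-1}$ is the local conjugate of Bertsekas. Our second assumption is his $h$-local convexity, required at every point.

**A2)** For each $x\in M$ there is a vector $y^\circ(x)$ such that $(x,y^\circ(x))\in N$ and $H(x,y^\circ(x))$ is positive definite.

By a partition of unity we may take $y^\circ$ smooth. If $M$ lies on a sphere about the origin, A2) holds for every $f$, with $y^\circ(x)=\nabla f(x)+tx$ and $t$ large. If $f(x)=|x|^2/2$, it holds for every $M$, with $y^\circ(x)=x$.

**Definition 1:** A point $p=(x,y)\in N$ is a *fold* if $\ker H(p)$ is spanned by one vector $\xi\ne0$ and

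$$\frac{d^3}{dt^3}f_y(\gamma(t))\Big|_{t=0}\ne0\tag{3}$$

for a curve $\gamma$ in $M$ with $\gamma(0)=x$ and $\dot\gamma(0)=\xi$.

Since $x$ is stationary and $H(p)\xi=0$, the derivative in (3) does not depend on the curve. In terms of the constraints it equals

$$\nabla^3L(x)[\xi,\xi,\xi]+3\sum_i\mu_i\,\xi'\nabla^2h_i(x)\xi,\qquad\text{where }\ \nabla^2L(x)\xi+\nabla h(x)\mu=0.$$

Our test will be the absence of folds of index zero. We illustrate it before giving proofs.

**Example 1:** Let $f=0$ and let $M$ lie on a sphere. Suppose that for each $x\in M$ the reflection in the affine normal space at $x$ preserves $M$. If $(x,y)\in N$, this reflection preserves $f_y$ and reverses $\xi$, so there are no folds. This covers the rotation group, with reflections $X\mapsto X_0X'X_0$. It also covers the orthogonal projectors of a given rank, with reflections $P\mapsto(I-2P_0)P(I-2P_0)$.

**Example 2:** Let $M$ be the unit sphere and let $f$ be arbitrary. The test requires that
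$$\nabla^3f(x)[\xi,\xi,\xi]=3x'\nabla^2f(x)\xi$$
whenever the least eigenvalue of $\nabla^2f(x)$ on $x^\perp$ is simple, with unit eigenvector $\xi$. If $f(x)=x'Qx$ and the least eigenvalue of $Q$ is multiple, then $\xi$ is an eigenvector of $Q$ and both sides vanish. This agrees with Martínez (1994).

**Example 3:** Let $f=0$ and $n=2$. A nonconvex simple closed curve whose curvature has only multiple zeros has no folds, but it has nonglobal local minima. Thus A2) cannot be omitted. A limaçon with an inner loop satisfies A2) and has no folds, yet every nonzero tilt has two local minima. Thus it is not enough for $M$ to be immersed.

We now describe $N$ near a degenerate point. Taking $\nu=y^\circ(x)-y$, we see that A2) implies:

**A3)** For each degenerate $p=(x,y)$ there is a normal vector $\nu$ at $x$ such that the Hessian on $M$ of the linear function $-\nu'(\cdot)$ is positive definite on $\ker H(p)$.

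This weaker condition is unchanged when $f$ is replaced by $-f$.

Let $p_0=(x_0,y_0)$ be degenerate and of index $j$. Choose coordinates $(s,v)$ on $M$, centered at $x_0$, whose $s$-directions span $\ker H(p_0)$. For $p\in N$ near $p_0$, the $vv$-block of the coordinate Hessian of $f_y$ is invertible. Let $R(p)$ be its Schur complement. Extend $\nu$ to a smooth normal field and write $p+t\nu=(x,y+t\nu(x))$.

The mixed block vanishes at $p_0$, so there the derivative of $R$ is that of the $ss$-block. We obtain three facts.

(i) $R(p_0)=0$. A point $p$ near $p_0$ has the nullity of $R(p)$, and its index is $j$ plus the index of $R(p)$.

(ii) The derivative of $R(p+t\nu)$ with respect to $t$ is positive definite for $p$ near $p_0$ and $t$ near zero.

(iii) For $\xi\in\ker H(p_0)$, the derivative of $R$ at $p_0$ along $(\xi,0)$ is $T[\xi,\cdot,\cdot]$. Here $T$ is the third derivative of $f_{y_0}$ with respect to $s$.

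The next proposition is the main step. It is stated for any index, because Section 4 needs this generality.

**Proposition 1:** Assume A1) and A3), and suppose that no fold has index $j$. Let $B\subset R^n$ be open and convex, and let $W\subset\pi^{-1}(B)$ be open in $N$. Let $D$ be the set of points of $W$ of index $j$, and $D^\circ$ the set of nondegenerate points of $D$. Suppose that $\pi:D\to B$ is proper, and that for some $\beta\ge0$

$$\xi'H(p)\xi\ge-\beta|H(p)\xi|^2\qquad\text{for all }p=(x,y)\in D,\ \xi\in T_xM.\tag{4}$$

Then any two points $(x,y)$ and $(\bar x,\bar y)$ in the closure of one connected component of $D^\circ$ satisfy

$$f_{\bar y}(x)\ge f_{\bar y}(\bar x)-\tfrac\beta2|y-\bar y|^2.\tag{5}$$

**Proof:** By (1) and (4),

$$\eta'\xi\ge-\beta|\eta|^2\qquad\text{for all }p\in D,\ (\xi,\eta)\in T_pN.\tag{6}$$

*Step 1: The exceptional tilts.* Let $E=\pi(D\setminus D^\circ)$. By properness $E$ is closed in $B$.

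At points of nullity at least two, $\pi$ has rank at most $n-2$. By (i) and (ii), the points of index $j$ and nullity one form a hypersurface, given locally by $R=0$. None of them is a fold, so by (iii) the kernel of $d\pi$ is tangent to this hypersurface. The restriction of $\pi$ to it therefore has rank $n-2$. By Sard's theorem $\dim E\le n-2$.

The map
$$\pi:D\setminus\pi^{-1}(E)\to B\setminus E$$
is a proper local diffeomorphism, and hence a finite covering. Call a loop in $B\setminus E$ *trivial* if all its lifts are closed. We shall show that every loop is trivial.

*Step 2: Generic planes.* Fix a two-dimensional subspace $V$. Write $x=(x_1,x_2)$ and $y=(y_1,y_2)$ according to $R^n=V\oplus V^\perp$. Fix $K>\beta$ and define on $N$
$$z=x_1+Ky_1\in V.$$
We claim that almost every $a\in V^\perp$ has the following properties.

(G1) The set $\Sigma=\{p\in N\mid y_2=a\}$ is a smooth surface, and $z:\Sigma\to V$ is a local diffeomorphism at each point of $D\cap\Sigma$.

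(G2) No two distinct points of $D\cap\Sigma$ have the same values of $y$, $z$ and $\psi$.

We then call the plane $\{y\mid y_2=a\}$ *good*.

For (G1), let $a$ be a regular value of $y_2$ on $N$. Let $(\xi,\eta)$ be tangent to $\Sigma$ at a point $p\in D$. Then $\eta\in V$, and (6) gives

$$\eta'\,dz(\xi,\eta)=\eta'\xi+K|\eta|^2\ge(K-\beta)|\eta|^2.\tag{7}$$

Suppose $dz(\xi,\eta)=0$. Then $\eta=0$, so $\xi_1=0$ and $H(p)\xi=0$. By regularity there is $(\tilde\xi,\tilde\eta)\in T_pN$ with $\tilde\eta_2=\xi_2$. Then
$$|\xi_2|^2=\xi'\tilde\eta=\xi'H(p)\tilde\xi=0.$$
This proves (G1). It also shows that $D\cap\Sigma$ lies in the open set $O\subset N$ on which $(z,y_2)$ is a local diffeomorphism.

For (G2), put $\theta=z'y_1-\psi-\frac K2|y_1|^2$. By (2),
$$d\theta=y_1'dz-x_2'dy_2.$$
The pairs $(p,\tilde p)$ of distinct points of $O$ with the same $(z,y_2)$ form an $n$-dimensional manifold, with local coordinates $(z,y_2)$. On it the function $\Delta=\theta(p)-\theta(\tilde p)$ satisfies
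$$d\Delta=(y_1-\tilde y_1)'dz-(x_2-\tilde x_2)'dy_2.$$
This never vanishes, because $z,y_1,y_2,x_2$ determine $p$. (It is here that we need $M$ to be embedded.) Hence $\{\Delta=0\}$ is a smooth hypersurface.

A pair violating (G2) lies on this hypersurface and has $y_1=\tilde y_1$. By the formula for $d\Delta$, it is a critical point of the restriction of $y_2$ to the hypersurface. Sard's theorem now gives (G2) for almost every $a$.

*Step 3: Small loops.* Let $\Pi$ be a good plane and let $\bar y\in\Pi\cap B$. We find a disk $U\subset\Pi\cap B$ about $\bar y$ such that every smooth simple closed curve in $U\setminus E$ is trivial.

The fiber $F=D\cap\pi^{-1}(\bar y)$ is compact. On each connected component of $F$ the function $\psi$ is constant, by Sard's theorem applied to $f_{\bar y}$. By (G2), $z$ is injective on the component. By (G1) and compactness, it is injective on a neighborhood of the component in $\Sigma$.

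In a compact Hausdorff space, every neighborhood of a component contains an open and closed set containing that component. Hence $F$ is covered by finitely many disjoint open sets $W_i\subset\Sigma$, on each of which $z$ is injective. By properness we may choose $U$ so that $D\cap\pi^{-1}(U)$ lies in their union.

Let $\gamma$ be a smooth simple closed curve in $U\setminus E$. A component $\tilde\gamma$ of its preimage in $D$ is a simple closed curve that covers $\gamma$ some number $k$ of times. It lies in one $W_i$, so $z(\tilde\gamma)$ is a smooth simple closed curve in the plane $V$.

By (7), the tangent of $z(\tilde\gamma)$ always makes an acute angle with the corresponding tangent of $\gamma$. The turning number of $z(\tilde\gamma)$ is therefore $k$ times that of $\gamma$. Both numbers are $\pm1$, by the theorem of turning tangents. Hence $k=1$, and $\gamma$ is trivial.

*Step 4: All loops.* Any loop is freely homotopic in $B\setminus E$ to a closed polygon. Join one vertex to all the others, to obtain finitely many triangles in $B$. Translate the whole figure by a small generic vector. We may then assume that each triangle lies in a good plane, and that all edges of all its repeated midpoint subdivisions miss $E$. Indeed, these are countably many conditions, and each holds for almost every translation.

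The boundary of a collapsed triangle is clearly trivial. Subdivide each of the other triangles until every piece lies in one of the disks of Step 3. After rounding its corners, we see that the boundary of each piece is trivial. Within the union of the edges, the polygon is a product of conjugates of these boundaries. It is therefore trivial.

*Step 5: Conclusion.* Let $C$ be a component of $D^\circ$. The set $C\cap\pi^{-1}(E)$ is closed in $C$ and has dimension at most $n-2$. Its complement $C^*$ in $C$ is therefore connected and dense. Likewise $B\setminus E$ is connected. Thus $C^*$ is a connected covering of $B\setminus E$, and by Step 4 it has one sheet.

Write $C^*=\{(x(y),y)\mid y\in B\setminus E\}$ and $\phi_C(y)=\psi(x(y),y)$. By (2) and (6), $\nabla\phi_C(y)=x(y)$ and $\nabla^2\phi_C+\beta I$ is positive semidefinite. Hence
$$\phi_C(\bar y)\ge\phi_C(y)+x(y)'(\bar y-y)-\tfrac\beta2|\bar y-y|^2$$
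whenever the segment from $y$ to $\bar y$ misses $E$. This is (5) for such pairs. They are dense, so (5) extends by continuity to the closure of $C$. Q.E.D.

We can now characterize the case in which the local conjugate is single valued.

**Proposition 2:** Under A1) and A2) the following are equivalent.

1) For each $y$ there is at most one $x$ such that $(x,y)\in N$ and $H(x,y)$ is positive definite.

2) Every local minimum on $M$ of every tilt is global.

3) If $(x,y)\in N$ has index zero, then $x$ is a global minimum of $f_y$ on $M$.

4) If $(x,y)\in N$ has index zero, then $x$ is a local minimum of $f_y$ on $M$.

5) No fold has index zero.

When these hold, every local conjugate coincides with $\phi$ where it is defined, and $\phi^*=f$ on all of $M$.

**Proof:** Let $D$ be the set of all points of index zero, and $D^\circ$ its nondegenerate part. If $(x,y)\in D$, then the segment from $(x,y)$ to $(x,y^\circ(x))$ lies in $D^\circ$, except perhaps for its first point. Since $M$ is connected, $D^\circ$ is connected and its closure is $D$.

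Clearly 3) implies 4). Also 4) implies 5), since a fold is not a local minimum along the curve in (3).

Assume 5). Apply Proposition 1 with $j=0$, $B=R^n$, $W=N$ and $\beta=0$. Let $(\bar x,\bar y)\in D$ and $x\in M$. Since $(x,y^\circ(x))\in D^\circ$, inequality (5) gives $f_{\bar y}(x)\ge f_{\bar y}(\bar x)$. This is 3), which in turn implies 2).

Assume 2), and let $(x,y)\in D^\circ$. The nearby points of $N$ give local minima, and hence global ones. Thus $\phi$ equals the local conjugate near $y$ and is differentiable at $y$. Every minimizer of $f_y$ is a subgradient of $\phi$ at $y$, so $x$ is the only minimizer. This gives 1).

Assume 1), and let $(x,y)\in D^\circ$. Approximate it by points $(x_k,y_k)\in D^\circ$ for which $y_k$ is a regular value of $\pi$. A global minimizer of $f_{y_k}$ is nondegenerate, so by 1) it equals $x_k$. In the limit $x$ minimizes $f_y$. Passing to the closure of $D^\circ$ gives 3).

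We have already seen that the local conjugates equal $\phi$. Finally, $\phi^*\le f$ on $M$ always, and equality at $x$ follows by taking $y=y^\circ(x)$. Q.E.D.

The conclusion applies also to approximate solutions. Let $M$ lie on the unit sphere and let 5) hold. Suppose that at $x$ the gradient $q$ of $f_y$ along $M$ has norm at most $\epsilon$, and that the Riemannian Hessian is at least $-\delta I$, where $\delta\ge0$. Then $(x,\,y+q+\delta x)$ lies in $N$ and has index zero. By 3),
$$f_y(x)-\min_Mf_y\le2(\epsilon+\delta).$$

## 3. A GLOBAL VERSION OF FENCHEL'S DUALITY THEOREM

Let $A$ be a matrix with $n$ columns and let $g$ be a closed proper convex function. We study the problem

$$\text{minimize }f_y(x)+g(Ax)\quad\text{subject to }x\in M.\tag{8}$$

Linear constraints are included by taking $g$ to be an indicator function. Define
$$r=\text{the least nullity of a degenerate point of index zero}.$$
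Under A1) and A2) such points exist: if $x$ maximizes $f$, there is one on the segment from $(x,0)$ to $(x,y^\circ(x))$.

**Proposition 3:** Assume A1) and A2), and suppose that no fold has index zero, as is automatic if $r\ge2$. Then:

1) If $\operatorname{rank}A\le r$, we have for all $y$ and $g$

$$\min_{x\in M}\{f_y(x)+g(Ax)\}=\sup_w\{-\phi(y-A'w)-g^*(w)\}.\tag{9}$$

2) If $\operatorname{rank}A<r$ and $g$ is finite and twice continuously differentiable, every point satisfying the second order necessary conditions for (8) is a global minimum.

3) Equality (9) fails for some $y$, some $A$ of rank $r+1$, and some convex quadratic $g$.

**Proof:** Let $Z$ be the set of points of index zero and nullity $r$. We first show that $Z$ is a hypersurface of $N$ on which $\pi$ has constant rank $n-r-1$.

Let $p_0\in Z$, so that $R$ is an $r\times r$ matrix. By (ii), on each line $p+t\nu$ near $p_0$ there is exactly one small $t$ at which the least eigenvalue of $R$ vanishes. That point is degenerate and has index zero. By the definition of $r$, we have $R=0$ there. Hence near $p_0$ the set $Z$ is the smooth hypersurface $\{\operatorname{tr}R=0\}$, and $R$ vanishes on it.

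It follows that $dR=\ell\,G$ at $p_0$, where $G$ is positive definite and $\ell$ is a linear form with kernel $T_{p_0}Z$. By (iii), for $\xi,\zeta\in\ker H(p_0)$,
$$\ell(\xi,0)\,G[\zeta,\zeta]=T[\xi,\zeta,\zeta]=\ell(\zeta,0)\,G[\xi,\zeta].$$
If $r\ge2$, choose $\zeta\ne0$ with $\ell(\zeta,0)=0$ to obtain $\ell(\xi,0)=0$. (This is the classical Codazzi argument for a multiple principal curvature.) If $r=1$, the same conclusion holds because $p_0$ is not a fold. Thus the kernel of $d\pi$ is tangent to $Z$, and the rank is as claimed.

At the remaining degenerate points of index zero, $\pi$ has rank at most $n-r-1$. The image $E$ of all degenerate points of index zero therefore has dimension at most $n-r-1$. By Proposition 2, for $y\notin E$ the function $\phi$ is differentiable at $y$ and $\nabla\phi(y)$ minimizes $f_y$ on $M$.

1) Let $\sigma$ be the supremum in (9). By weak duality it is at most the minimum, so we may assume that it is finite. Choose $y_k\to y$ such that $y_k+\operatorname{range}A'$ misses $E$. Let $g_k$ be the Moreau envelope of $g$ with conjugate $g_k^*(w)=g^*(w)+|w|^2/2k$.

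The strongly concave function $-\phi(y_k-A'w)-g_k^*(w)$ has a maximizer $w_k$. Put $x_k=\nabla\phi(y_k-A'w_k)\in M$. Optimality gives $Ax_k\in\partial g_k^*(w_k)$, and hence
$$f_{y_k}(x_k)+g_k(Ax_k)=-\phi(y_k-A'w_k)-g_k^*(w_k)\le\sigma+|y_k-y|\max_M|x|.$$
The continuous functions $g_k$ increase to $g$. So any limit point $\bar x$ of the $x_k$ satisfies $f_y(\bar x)+g(A\bar x)\le\sigma$.

2) Every point $(x,\hat y)\in N$ has index either zero or at least $r$. To see this, suppose the index is positive, and diagonalize $H(x,\hat y)$ relative to $H(x,y^\circ(x))$. The multiplicity of the least eigenvalue equals the nullity of a degenerate point of index zero on the segment between these two points. It is therefore at least $r$.

Now let $x$ satisfy the second order necessary conditions for (8), and put $\hat y=y-A'\nabla g(Ax)$. The objective is the sum of $f_{\hat y}$ and a convex function that is minimized over $R^n$ at $x$. The Hessian of the latter has rank less than $r$. Hence $(x,\hat y)\in N$ has index less than $r$, and so has index zero. By Proposition 2, $x$ minimizes both terms.

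3) By the rank theorem, a small open part of $Z$ maps onto a submanifold $E_0$ of dimension $n-r-1$, with fibers of dimension $r$ and a smooth section. By Proposition 2 these fibers consist of global minimizers. In particular $\phi$ is smooth along $E_0$.

Fix $y\in E_0$. Every minimizer of $f_y$ is a subgradient of $\phi$ at $y$, so all minimizers have the same projection on $T_yE_0$. Let $A$ be the orthogonal projection on $(T_yE_0)^\perp$. Let $m$ be the midpoint of two distinct minimizers, and put $g(b)=|b-Am|^2$.

Since $g^*(w)\ge w'Am$, averaging over the two minimizers shows that the right side of (9) is at most $\min_Mf_y$. If (9) held, some minimizer $x$ of $f_y$ would satisfy $Ax=Am$, and so $x=m$. Then $f(m)$ would be the average of the values of $f$ at the two minimizers, and $m$ could not be the unique minimizer of any tilt. But the proof of Proposition 2 shows that $m$ is the unique minimizer for the tilt $y^\circ(m)$. Q.E.D.

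For the rank one projectors of Example 1 over the real, complex and quaternionic numbers, one has $r=1,2,4$. For the rotation group, $r=1$. Thus one local invariant accounts for the thresholds behind the convexity theorems of Brickman (1961), Au-Yeung and Poon (1979), and Ramachandran, Shu and Wang (2023). Proposition 3 requires no symmetry or algebraic structure.

## 4. STATIONARY POINTS OF ARBITRARY INDEX

A function is *Morse-Bott* if, near each stationary point, its stationary points form a submanifold whose tangent space is the kernel of the Hessian. As in Ozawa (1986), we establish this property by showing that a reduced function has both a local minimum and a local maximum.

**Proposition 4:** Under A1) and A2), every tilt of $f$ is Morse-Bott on $M$ if and only if there are no folds.

**Proof:** A Morse-Bott function is constant along its stationary manifolds, so it has no folds. For the converse we use only A1) and A3).

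Let $p_0=(x_0,y_0)$ be degenerate and of index $j$. By the splitting lemma, the coordinates $(s,v)$ can be chosen so that

$$f_{y_0}=f_{y_0}(x_0)+u(s)+Q(v).\tag{10}$$

Here $Q$ is a nondegenerate quadratic form of index $j$, and $u(s)=O(|s|^3)$. It suffices to prove that $u\ge0$ near $0$ in every such splitting. The same result for $-f$ then gives $u=0$ near $0$, which is the Morse-Bott property.

By a linear change of $s$, make the derivative in (ii) equal to $I$ at $p_0$. For small $s$ and $t$, let $x$ be the point with coordinates $(s,0)$. Let $q$ be the gradient of $f_{y_0}$ along $M$ at $x$, and put
$$p(s,t)=(x,\;y_0+q+t\nu(x))\in N.$$
The tilt in $p(s,t)$ differs from $y_0$ by $O(|\nabla u(s)|+|t|)$. Its coordinate derivatives of orders two and three therefore differ from those of (10) by terms of that order. Taking the Schur complement gives

$$R(p(s,t))=\nabla^2u(s)+tI+O\big(|\nabla u(s)|+|s||t|+t^2\big).\tag{11}$$

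*Step 1: All derivatives of $u$ vanish at $0$.* Otherwise let $u_k$, of degree $k\ge3$, be its first nonzero Taylor term. Let $e$ maximize $|u_k|$ on the unit sphere, and put $\alpha=u_k(e)\ne0$.

By homogeneity $\nabla^2u_k(e)e=k(k-1)\alpha e$. The second order condition at $e$ shows that the eigenvalues of $\alpha^{-1}\nabla^2u_k(e)$ on $e^\perp$ are at most $k$. Hence $k(k-1)\alpha$ is a simple eigenvalue.

Take $s=\rho e$ and $t=\rho^{k-2}\tau$, with $\rho>0$ small and $\tau$ bounded. By (11),
$$\rho^{2-k}R=\nabla^2u_k(e)+\tau I+O(\rho).$$
By the intermediate value theorem, this matrix is singular for some $\tau=-k(k-1)\alpha+o(1)$. Its kernel is then one-dimensional. So $p(s,t)$ has nullity one, with a kernel vector $(e,0)+o(1)$. The third derivative (3) along this vector is
$$\rho^{k-3}\big[k(k-1)(k-2)\alpha+o(1)\big]+O(\rho^{k-2}).$$
This is nonzero for small $\rho$, and we have found a fold.

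We now prove that $u\ge0$ near $0$ by induction on $j$. Assume this at all degenerate points of smaller index.

*Step 2: Isolating the points of index $j$.* Let $F$ be the compact set of points of $\pi^{-1}(y_0)$ with index at most $j$. Let $F_-$ be its compact subset of points with index less than $j$. Let $P$ be the component of $F$ containing $p_0$. By Sard's theorem $f_{y_0}$ is constant on $P$.

We claim that $P\cap F_-$ is open in $P$. A nondegenerate point is isolated in the fiber. At a degenerate point of $F_-$, the function $u$ of a splitting is nonnegative, by the induction hypothesis. The nearby stationary points with the same value are then local minima of that function, so they have the same index. This proves the claim.

Since $P$ is connected, it misses $F_-$. Hence there is an open and closed subset $F_0$ of $F$ that contains $P$ and misses $F_-$.

Choose a relatively compact open neighborhood $W_0$ of $F_0$ in $N$ whose closure misses $F\setminus F_0$. Take it so small that the $j$ least eigenvalues of $H$ on $W_0$ are below some $-\kappa<0$. The boundary points of $W_0$ with index at most $j$ form a compact set, whose image under $\pi$ omits $y_0$. Let $B$ be a ball about $y_0$ that misses this image, and let $W=W_0\cap\pi^{-1}(B)$. Then Proposition 1 applies, with $\beta=1/\kappa$.

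*Step 3: A differential inequality.* Fix a small $t_0>0$, and let $p$ be a point of index $j$ close to $p_0$. By (i) and (ii), $p+t\nu\in D^\circ$ for $0<t\le t_0$. Moreover $p+t_0\nu$ is close to $p_0+t_0\nu$, so these two points lie in the same component of $D^\circ$. Hence (5) applies to $p$ and $p_0$.

Let $\omega(s)\ge0$ be the least number for which $\nabla^2u(s)+\omega(s)I$ is positive semidefinite. Put $t=c_1(|\nabla u(s)|+\omega(s))$, with $c_1$ a large constant. By (11), $p(s,t)$ has index $j$ for all small $s$. Applying (5) with $(\bar x,\bar y)=p_0$, we obtain a constant $c>0$ such that

$$u(s)\ge-c\,\big(|\nabla u(s)|+\omega(s)\big)^2\qquad\text{for all small }s.\tag{12}$$

*Step 4: The sign of $u$.* We use a barrier, as in the nondegeneracy estimates of free boundary theory (Caffarelli, 1977). Suppose that $u(s_0)<0$ at points $s_0$ arbitrarily near $0$. Put $\epsilon=1/(256c)$, fix a small $\rho\in(0,1)$, and minimize
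$$u(s)+\epsilon|s-s_0|^4$$
over $|s-s_0|\le\rho$. At a minimizer $s$, with $d=|s-s_0|$, we have $u(s)<-\epsilon d^4$.

If $d<\rho$, the optimality conditions give $|\nabla u(s)|=4\epsilon d^3$ and $\omega(s)\le12\epsilon d^2$. Then (12) gives $u(s)\ge-256c\epsilon^2d^4=-\epsilon d^4$, a contradiction. Hence $d=\rho$. Letting $s_0\to0$, we obtain
$$\min_{|s|=\rho}u(s)\le-\epsilon\rho^4$$
for all small $\rho$. This contradicts Step 1, and the induction is complete. Q.E.D.

We finally take $f(x)=|x|^2/2$, whose tilts are the functions $|x-y|^2/2$ up to constants. The manifold $M$ is *taut* if each of these functions that has only nondegenerate stationary points has exactly $\dim H_j(M;Z_2)$ of them with index $j$, for every $j$.

A *curvature surface* is a connected submanifold of $M$, together with a unit normal field $\nu$ of $M$ that is parallel along it, whose tangent space at each point is an eigenspace of the shape operator $A_\nu$. The manifold $M$ is *Dupin* if the corresponding eigenvalue is constant along every curvature surface (Pinkall, 1986). The multiplicities of the eigenvalues may vary, and curvature surfaces are not assumed to exist where they do.

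We use two published results. Pinkall (1986) proved that taut submanifolds are Dupin. Wiesendorf (2014) proved that a closed submanifold of a complete Riemannian manifold is taut over $Z_2$ if and only if its normal exponential map has integrable fibers. This means that every fiber is a union of submanifolds whose tangent spaces are the kernels of the derivative. In $R^n$ that map is our $\pi$, and the condition says that all squared distance functions are Morse-Bott.

**Proposition 5:** A compact connected embedded smooth submanifold of $R^n$ without boundary is Dupin if and only if it is taut.

**Proof:** Let $M$ be Dupin and of positive dimension. A point of $N$ with nullity one has the form $(x,\,x+\nu/\kappa)$, where $\nu$ is a unit normal and $\kappa\ne0$ is a simple eigenvalue of $A_\nu$. Near $(x,\nu)$ in the unit normal bundle, this eigenvalue and a unit eigenvector are smooth. An integral curve $(x(t),\nu(t))$ of the horizontal lift of the eigenvector is a curvature surface, so $\kappa$ is constant along it. Hence
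$$\frac d{dt}\big(x(t)+\nu(t)/\kappa\big)=\dot x-A_\nu\dot x/\kappa=0.$$
Thus $x(t)$ is a curve of stationary points of one tilt, and the given point is not a fold.

By Proposition 4 all squared distance functions are Morse-Bott, and by Wiesendorf's theorem $M$ is taut. The converse is Pinkall's theorem. Q.E.D.

We note that these results concern the family of all tilts. A single function may have the strict saddle property and still have a nonglobal local minimum. Under A1) and A2), Proposition 2 shows that some other tilt of it must then have a fold. Inequality constraints are not treated here.
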